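\documentclass[journal, 12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,bbm,cite,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of the Risk Bounds for Capacity-Aware Online Conformal Risk Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Capacity-aware online conformal risk control (CA-OCRC) calibrates prediction sets when feedback is delayed and only a limited number of pending rounds can be tracked.
Wang and Simeone bounded its long-term risk under arbitrary delays and under stochastic delays, with a separate analysis of the threshold iterates for each model.
We derive both bounds from one deterministic induction with two cases.
In the analysis, each inverse probability weight is truncated at a level that is affine in the time left when its feedback arrives.
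The induction controls the truncated weights, while the discarded parts do not depend on the data or on the thresholds.
Their total is zero in the bound for arbitrary delays, and it reduces to the area of a trapezoid in the bound for stochastic delays.
The assumptions are unchanged, and the resulting bounds are slightly sharper.
The same inequality also gives a scaling law in the mean delay whose constant is bounded uniformly in the target risk level.
\end{abstract}

\section{Introduction}

\subsection{Context and Motivation}
Online conformal risk control (OCRC) adjusts the threshold of a set predictor so that its average loss approaches a prescribed level on any data sequence \cite{gibbs,feldman}.
When feedback is immediate, this guarantee takes a few lines to prove.
The updates telescope, and the threshold stays bounded because it is pulled back whenever it leaves the range of the scores.

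Wang and Simeone \cite{ws} considered delayed feedback with the restriction that at most $K$ rounds may await feedback at a time.
Their scheme, capacity-aware OCRC (CA-OCRC), tracks rounds for random durations and reweights the losses that it observes.
Their main results are two risk bounds.
The bound for arbitrary delays depends on the largest weight \cite[Theorem~1]{ws}.
The bound for stochastic delays, which is the harder one, depends on the second moment of the weights and on a mean delay \cite[Theorem~2]{ws}.

In this paper, we show that the second bound needs no separate analysis of the thresholds.
Once the weights are suitably truncated, the elementary argument for bounded weights proves both results.

\subsection{Related Work}

\subsubsection{Online Calibration with Delayed or Missing Feedback}
The telescoping argument goes back to \cite{gibbs}, and reference \cite{geq} develops inductive bounds for general iterates that are pulled back when large.
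Bounded delays without a capacity limit were treated in \cite{ding,halabi,overman}, and inverse probability weighting for missing feedback in \cite{zhao,mirror}.
Proxy delays, along with the idea of accounting separately for the rounds that find the tracking set full, come from the regret analyses in \cite{rya1,rya2}.

\subsubsection{Truncation and Drift Arguments}
Truncation of importance weights is a standard tool \cite{ionides}.
Truncating identically distributed variables at linearly growing levels, and then summing the errors over a single copy, is familiar from the proof of the strong law of large numbers \cite{durrett}.
Truncation levels tied to a target time also appear in the analysis of clipped stochastic gradient descent \cite{peng}.
For general sequences with negative drift, reference \cite{pr} bounds the mean by decomposing at the last visit below a level.

\subsubsection{The Existing Analysis of CA-OCRC}
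The only earlier proof known to us is the one in \cite{ws}.
It extends the algorithm by virtual rounds, and it reduces the risk to the final virtual threshold through a martingale decomposition.
It then proves a range lemma and a saturation lemma for each delay model.
The stochastic range lemma, \cite[Lemma~D-1]{ws}, charges the overshoot of the threshold to the rounds tracked at a random last-exit time, and evaluates the charges by conditioning on the history and on each delay value.

Several ingredients of our proof are taken from \cite{ws}: the effective weights of the rounds, the Chernoff estimate of saturation, and the equal division of the restoring drift among the $K$ tracking slots.
In particular, the excess \eqref{eq:excess} with $\lambda=0$ has the form of the charge in \cite[Lemma~D-1]{ws}, and it is summed by the same triangle estimate.
The new step is to subtract this excess from the start, inside a potential that obeys a one-step induction under both delay models.

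\subsection{Main Contributions}
This paper contributes the following.
\begin{itemize}
\item \textbf{A single inequality:}
We prove one risk bound for both delay models, with a free truncation offset $\lambda\ge0$ (Lemma~\ref{lem:main}).
The proof uses no virtual rounds, no random times, and no bound on the range of the threshold.

\item \textbf{Risk guarantees:}
Two choices of $\lambda$ recover \cite[Theorems~1 and~2]{ws} in full, with slightly smaller constants (Theorems~\ref{thm:arb} and~\ref{thm:iid}).
No result of \cite{ws} is assumed.

\item \textbf{Scaling law:}
For an explicit proxy delay distribution, we obtain the rate of \cite[Corollary~2]{ws} with a constant below $e+1$ for every target level (Corollary~\ref{cor:rate}).
\end{itemize}

\subsection{Organization}
Sec.~\ref{sec:problem} describes the problem, and Sec.~\ref{sec:background} recalls CA-OCRC.
Sec.~\ref{sec:trunc} presents the general bound, which Secs.~\ref{sec:arb} and~\ref{sec:iid} specialize to the two delay models.
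Sec.~\ref{sec:conclusion} closes the paper, and the appendices contain all proofs.

\section{Problem Formulation}\label{sec:problem}
In this section, we fix the notation and state the assumptions, which are those of \cite{ws}.

\subsection{Setting}
Let $\{(X_t,Y_t)\}_{t=1}^T$ be any fixed sequence of inputs and labels, with label space $\mathcal Y$.
Given a score $S_t$ and a threshold $r_t$, the predictor outputs at round $t$ the set
\begin{equation}
\mathcal C_t=\{y\in\mathcal Y:S_t(X_t,y)\le r_t\},
\end{equation}
and it incurs the loss $L_t=\mathcal L(\mathcal C_t,Y_t)\in[0,1]$.
This loss is revealed at the end of round $t+d_t$, provided that round $t$ has been tracked without interruption until then.
At most $K\ge1$ rounds can be tracked at once.

\begin{assumption}\label{as:score}
All scores and the initial threshold $r_1$ lie in $[0,B]$.
Moreover, $\mathcal L(\mathcal Y,y)=0$ and $\mathcal L(\emptyset,y)=1$ for all $y$.
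\end{assumption}

We call round $t$ \emph{trivial} if $\mathcal C_t\in\{\emptyset,\mathcal Y\}$, and we denote the indicator of this event by $\varphi_t$.
The loss of a trivial round is known without feedback.

\subsection{Delay Models}
\begin{assumption}\label{as:delay}
The delays take values in $\{0,\ldots,d_{\max}\}$ and follow one of two models.
\begin{enumerate}
\item[\textnormal{(a)}] \textnormal{Arbitrary Delays:} The sequence $d_1,\ldots,d_T$ is any fixed sequence.
\item[\textnormal{(b)}] \textnormal{Stochastic Delays:} The delays are independent and identically distributed (i.i.d.), with $G(a)=\Pr[d_t\ge a]$.
\end{enumerate}
\end{assumption}

\subsection{Design Goal}
Given a target level $\alpha\in(0,1)$, the quantity to be controlled is
\begin{equation}
\mathrm{RiskGap}(T)=\left|\frac1T\sum_{t=1}^T\mathbb E[L_t-\alpha]\right|,
\end{equation}
where the expectation covers the randomization of the predictor and any randomness in the delays.
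Throughout, we write $(v)_+=\max\{v,0\}$, $\bar\alpha=\max\{\alpha,1-\alpha\}$, and $h(v)=v-1-\ln v$, with $h(0)=\infty$.

\section{Background: Capacity-Aware OCRC}\label{sec:background}
In this section, we recall the two components of the algorithm of \cite{ws}.

\subsection{Tracking Policy}
The policy uses i.i.d.\ proxy delays $\bar d_t\in\{-1,0,\ldots,\bar d_{\max}\}$ that are independent of the feedback delays.
Their survival function is $F(a)=\Pr[\bar d_t\ge a]$, and their largest value is $\bar d_{\max}\le d_{\max}$, so that $F(\bar d_{\max})>0$.
We draw $\bar d_t$ at every round and leave it unused at trivial rounds, which does not change the algorithm.

Starting from $\mathcal K_0=\emptyset$, round $t$ updates the tracking set in three steps.
\begin{enumerate}
\item \emph{Eviction:} The rounds kept are $\mathcal K_t^-=\{k\in\mathcal K_{t-1}:k+\bar d_k\ge t\}$.
\item \emph{Admission:} If $\varphi_t=0$, $|\mathcal K_t^-|<K$, and $\bar d_t\ge0$, then $\mathcal K_t^+=\mathcal K_t^-\cup\{t\}$. Otherwise, $\mathcal K_t^+=\mathcal K_t^-$.
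\item \emph{Feedback reception:} The losses of the rounds in $\mathcal O_t=\{k\in\mathcal K_t^+:k+d_k=t\}$ are observed, and $\mathcal K_t=\mathcal K_t^+\setminus\mathcal O_t$.
\end{enumerate}
Hence $|\mathcal K_t^+|\le K$, and every admitted round $k$ satisfies
\begin{equation}\label{eq:life}
k\in\mathcal K_t^+\iff k\le t\le k+\min\{d_k,\bar d_k\}.
\end{equation}
The tracking loads for the two delay models are
\begin{equation}
\ell_F=\sum_{a=1}^{d_{\max}}F(a)\qquad\text{and}\qquad\ell_{F,G}=\sum_{a=1}^{d_{\max}}F(a)G(a).
\end{equation}
We write $\ell=\ell_F$ under Assumption~\ref{as:delay}(a), and $\ell=\ell_{F,G}$ under Assumption~\ref{as:delay}(b).

\begin{assumption}\label{as:load}
The load is at most the capacity, i.e., $\ell\le K$.
\end{assumption}

\subsection{Threshold Update}
Let $q=\Pr[d_t\le\bar d_{\max}]>0$.
For arbitrary delays, CA-OCRC takes $\bar d_{\max}=d_{\max}$, so that $q=1$.
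The inverse probability weight of round $t$ is
\begin{equation}
\pi_t=\begin{cases}1/(qF(d_t)),&\text{if }\bar d_t\ge d_t,\\0,&\text{otherwise},\end{cases}
\end{equation}
and, for a learning rate $\eta>0$, the threshold evolves as
\begin{equation}\label{eq:update}
r_{t+1}=r_t+\eta\varphi_t(L_t-\alpha)+\eta\sum_{k\in\mathcal O_t}\pi_k(L_k-\alpha).
\end{equation}
In both delay models, the pairs $(d_t,\bar d_t)$ are independent across rounds, and
\begin{equation}\label{eq:mean}
\mathbb E[\pi_t\mid d_t]=\frac{\mathbbm 1\{d_t\le\bar d_{\max}\}}{q},\qquad\text{so that}\qquad\mathbb E[\pi_t]=1.
\end{equation}

\section{A Risk Bound via Truncated Weights}\label{sec:trunc}
In this section, we state the inequality from which all our guarantees follow.

\subsection{Truncation Level}
Outside $[0,B]$, every round is trivial and pulls the threshold back by at least $\eta(1-\bar\alpha)$.
A weight $\pi$ moves the threshold by at most $\eta\bar\alpha\pi$.
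Therefore, $n$ such rounds offset $K$ weights of size $\epsilon n$ each, where
\begin{equation}\label{eq:eps}
\epsilon=\frac{1-\bar\alpha}{K\bar\alpha}.
\end{equation}
This suggests that a large weight matters only if it arrives close to the horizon.
Accordingly, for a fixed offset $\lambda\ge0$, we truncate $\pi_t$ at the level $\lambda+\epsilon(T-t-d_t)_+$, and we call the discarded part
\begin{equation}\label{eq:excess}
x_t=\big(\pi_t-\lambda-\epsilon(T-t-d_t)_+\big)_+
\end{equation}
the \emph{excess} of round $t$.
The excess is a function of the pair $(d_t,\bar d_t)$ alone.
It enters only the analysis, and the update \eqref{eq:update} is left as it is.

\subsection{Risk Guarantee}
\begin{lemma}[Risk bound via truncation]\label{lem:main}
Let Assumptions~\ref{as:score}--\ref{as:load} hold, with either delay model.
Then, for every data sequence and every $\lambda\ge0$,
\begin{equation}\label{eq:main}
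\mathrm{RiskGap}(T)\le\frac{B}{\eta T}+\frac{\bar\alpha}{T}\left(1+K\lambda+\sum_{t=1}^T\mathbb E[x_t]\right)+\bar\alpha\,\mathbbm 1\{\bar d_{\max}\ge K\}\,e^{-Kh(\ell/K)}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The offset is paid once per tracking slot, whereas the excess is paid only in expectation.
Table~\ref{tab:compare} lists the steps of \cite{ws} that Lemma~\ref{lem:main} replaces.

\begin{table}[t]
\centering
\caption{Steps leading to the two risk bounds}\label{tab:compare}
\begin{tabular}{@{}p{0.55\linewidth}p{0.37\linewidth}@{}}
\toprule
Proof in \cite{ws} & This paper\\
\midrule
Virtual rounds and martingale decomposition (Theorem~A-1) & One expectation, \eqref{eq:bias}\\
Pathwise range of the threshold via a last-exit time (Lemma~B-1) & One induction, \eqref{eq:invariant}\\
Expected range via a last-exit time and charging (Lemma~D-1) & The same induction, and the sum \eqref{eq:area}\\
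Two saturation lemmas (Lemmas~B-2 and~D-2) & One Chernoff estimate, \eqref{eq:chernoff}\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Results under Arbitrary Delays}\label{sec:arb}
In this section, we set the offset equal to the largest weight, so that there is no excess.

\begin{theorem}[Arbitrary delays]\label{thm:arb}
Let Assumptions~\ref{as:score}, \ref{as:delay}(a), and~\ref{as:load} hold.
Then, for every data sequence,
\begin{equation}\label{eq:arb}
\mathrm{RiskGap}(T)\le\frac{B}{\eta T}+\frac{\bar\alpha}{T}\left(1+\frac{K}{F(d_{\max})}\right)+\bar\alpha\,e^{-Kh(\ell_F/K)}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}

Since $\bar\alpha<1$ and $F(d_{\max})\le1$, the right-hand side of \eqref{eq:arb} is at most
\begin{equation}
\frac{B}{\eta T}+\frac{K+1}{F(d_{\max})T}+e^{-Kh(\ell_F/K)},
\end{equation}
which is the bound in \cite[Theorem~1]{ws}.

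\section{Theoretical Results under Stochastic Delays}\label{sec:iid}
In this section, we first set the offset to zero to obtain the second-moment bound, and we then derive a scaling law.

\subsection{Risk Guarantee}
The bound involves the conditional mean delay and the second moment of the weights, given by
\begin{equation}\label{eq:moments}
m=\sum_{a=0}^{\bar d_{\max}}a\,\frac{G(a)-G(a+1)}{q}
\qquad\text{and}\qquad
Q_{F,G}=\sum_{a=0}^{\bar d_{\max}}\frac{G(a)-G(a+1)}{q^2F(a)}.
\end{equation}

\begin{theorem}[Stochastic delays]\label{thm:iid}
Let Assumptions~\ref{as:score}, \ref{as:delay}(b), and~\ref{as:load} hold.
Then, for every data sequence,
\begin{equation}\label{eq:iid}
\mathrm{RiskGap}(T)\le\frac{B}{\eta T}+\frac{R_{F,G}}{T}+\bar\alpha\,\mathbbm 1\{\bar d_{\max}\ge K\}\,e^{-Kh(\ell_{F,G}/K)},
\end{equation}
where
\begin{equation}
R_{F,G}=\bar\alpha(m+2)+\frac{K\bar\alpha^2}{2(1-\bar\alpha)}\,Q_{F,G}.
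\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}

This is the bound in \cite[Theorem~2]{ws}, with the same constant $R_{F,G}$ and with the last term multiplied by $\bar\alpha<1$.

\subsection{Scaling Law}
In Lemma~\ref{lem:main}, the choice of the offset is not tied to the delay model.
Pairing the offset of Sec.~\ref{sec:arb} with the stochastic load gives the following result.

\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{as:score} and~\ref{as:delay}(b) hold, and let the mean delay $\mu=\mathbb E[d_t]$ satisfy $K\le\mu\le T$.
Take $\bar d_{\max}=d_{\max}$, $F(0)=1$, and
\begin{equation}\label{eq:p}
F(1)=\cdots=F(d_{\max})=p=\frac{K}{e\mu}\left(\frac{\mu}{T}\right)^{\frac1{K+1}}.
\end{equation}
Then, for every data sequence,
\begin{equation}\label{eq:rate}
\mathrm{RiskGap}(T)\le\frac{B}{\eta T}+\frac{\bar\alpha}{T}+\bar\alpha(e+1)\left(\frac{\mu}{T}\right)^{\frac K{K+1}}.
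\end{equation}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}

The distribution \eqref{eq:p} and the range of $\mu$ are those used in the proof of \cite[Corollary~2]{ws}.
That proof yields the leading constant $1+\bar\alpha+e\bar\alpha^2/(2-2\bar\alpha)$, which diverges as $\alpha\to0$.
At $\alpha=0.02$, it is about $67$, against about $3.6$ in \eqref{eq:rate}.
Corollary~\ref{cor:rate} concerns the explicit distribution \eqref{eq:p}, and not the optimized distribution of \cite[Proposition~2]{ws}.

\section{Conclusion}\label{sec:conclusion}
We have obtained both risk bounds of Wang and Simeone from one induction on a potential in which the weights are truncated according to the time left.
Probability enters through the unit mean of the weights, the expected excess, and a Chernoff estimate.
A question left open is whether the factors $K$ and $1/(1-\bar\alpha)$ that multiply $Q_{F,G}$ can be removed for general proxy delay distributions.

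\appendices

\section{Proof of Lemma~\ref{lem:main}}\label{app:main}
Fix a deterministic sign $s\in\{-1,1\}$ such that $s\sum_{t=1}^T\mathbb E[L_t-\alpha]\ge0$, and set
\begin{equation}
g_t=\frac{s(L_t-\alpha)}{\bar\alpha},\qquad u_t=\frac{s(r_t-r_1)}{\eta\bar\alpha},\qquad b=\frac{B}{\eta\bar\alpha}.
\end{equation}
Then $|g_t|\le1$ and $\mathrm{RiskGap}(T)=(\bar\alpha/T)\sum_{t=1}^T\mathbb E[g_t]$.
Define the effective weight
\begin{equation}\label{eq:w}
w_t=\varphi_t+(1-\varphi_t)\,\mathbbm 1\{|\mathcal K_t^-|<K\}\,\pi_t.
\end{equation}
A trivial round applies its update at once.
A nontrivial round $k$ with $w_k>0$ is admitted, and by \eqref{eq:life} it stays tracked until its update is applied.
Separating the updates \eqref{eq:update} applied before round $t$ from the others thus gives
\begin{equation}\label{eq:ledger}
\sum_{k=1}^tw_kg_k=u_t+\varphi_tg_t+\sum_{k\in\mathcal K_t^+}\pi_kg_k.
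\end{equation}

\subsection{Bounding the Potential}
We show by induction that, on every realization and for $t=0,\ldots,T$,
\begin{equation}\label{eq:invariant}
\Phi_t:=\sum_{k=1}^t(w_kg_k-x_k)-K\epsilon(T-t)\le b+1+K\lambda.
\end{equation}
This holds for $t=0$, since $\Phi_0\le0$.
For $t\ge1$, there are two cases.

\emph{Case $u_t>b$.}
As $r_1\in[0,B]$, either $s=1$ and $r_t>B$, so that $L_t=0$, or $s=-1$ and $r_t<0$, so that $L_t=1$.
Either way, the round is trivial, $w_t=1$, and $g_t\le-(1-\bar\alpha)/\bar\alpha=-K\epsilon$.
Hence $\Phi_t-\Phi_{t-1}=g_t-x_t+K\epsilon\le0$.

\emph{Case $u_t\le b$.}
Each of the at most $K$ rounds $k\in\mathcal K_t^+$ has $k+d_k\ge t$, and thus $\pi_k-x_k\le\lambda+\epsilon(T-t)$ by \eqref{eq:excess}.
Since all excesses are nonnegative, the identity \eqref{eq:ledger} gives
\begin{equation}
\Phi_t\le b+1+\sum_{k\in\mathcal K_t^+}(\pi_k-x_k)-K\epsilon(T-t)\le b+1+K\lambda.
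\end{equation}

\subsection{Bounding the Saturation Term}
By \eqref{eq:life}, the size $|\mathcal K_t^-|$ is at most the number $N$ of ages $1\le a\le\min\{t-1,\bar d_{\max}\}$ with $\min\{d_{t-a},\bar d_{t-a}\}\ge a$.
In both delay models, $N$ is a sum of at most $\bar d_{\max}$ independent indicators, with $\mathbb E[N]\le\ell$.
Saturation therefore has probability zero if $\bar d_{\max}<K$ or $\ell=0$.
Otherwise, with $z=K/\ell\ge1$, Markov's inequality and the bound $1+v\le e^v$ yield
\begin{equation}\label{eq:chernoff}
\Pr[|\mathcal K_t^-|=K]\le z^{-K}\,\mathbb E[z^N]\le z^{-K}e^{(z-1)\ell}=e^{-Kh(\ell/K)}.
\end{equation}

\subsection{Overall Bound}
The triple $(g_t,\varphi_t,\mathcal K_t^-)$ is determined by the pairs $(d_k,\bar d_k)$ with $k<t$, so it is independent of $\pi_t$.
By \eqref{eq:mean} and \eqref{eq:w},
\begin{equation}\label{eq:bias}
\mathbb E[g_t]-\mathbb E[w_tg_t]=\mathbb E\big[g_t(1-\varphi_t)\mathbbm 1\{|\mathcal K_t^-|=K\}\big]\le\Pr[|\mathcal K_t^-|=K].
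\end{equation}
Summing over $t$ and applying \eqref{eq:invariant} at $t=T$, we get
\begin{equation}
\sum_{t=1}^T\mathbb E[g_t]\le b+1+K\lambda+\sum_{t=1}^T\mathbb E[x_t]+\sum_{t=1}^T\Pr[|\mathcal K_t^-|=K].
\end{equation}
Multiplying by $\bar\alpha/T$ and inserting the saturation bound proves \eqref{eq:main}.\hfill$\square$

\section{Proofs of Theorem~\ref{thm:arb}, Theorem~\ref{thm:iid}, and Corollary~\ref{cor:rate}}\label{app:rest}

\subsection{Proof of Theorem~\ref{thm:arb}}
Take $\lambda=1/F(d_{\max})$.
Since $q=1$ and $F$ is nonincreasing, we have $\pi_t\le\lambda$, and so $x_t=0$ for all $t$.
The bound \eqref{eq:main} then gives \eqref{eq:arb}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:iid}}
Take $\lambda=0$, and let $(d,\pi)$ have the common distribution of the pairs $(d_t,\pi_t)$.
With $j=T-t$,
\begin{equation}\label{eq:area}
\sum_{t=1}^T\mathbb E[x_t]=\mathbb E\left[\sum_{j=0}^{T-1}\big(\pi-\epsilon(j-d)_+\big)_+\right]\le\mathbb E\left[(d+1)\pi+\frac{\pi^2}{2\epsilon}\right],
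\end{equation}
because the terms with $j\le d$ equal $\pi$, and the others sum to at most $\int_0^\infty(\pi-\epsilon v)_+\,\mathrm dv$.
Given $d=a\le\bar d_{\max}$, the weight $\pi$ has mean $1/q$ and second moment $1/(q^2F(a))$, and it vanishes if $d>\bar d_{\max}$.
By \eqref{eq:moments}, the right-hand side of \eqref{eq:area} thus equals $m+1+Q_{F,G}/(2\epsilon)$.
Finally, \eqref{eq:eps} gives $\bar\alpha\big(m+2+Q_{F,G}/(2\epsilon)\big)=R_{F,G}$, so \eqref{eq:main} implies \eqref{eq:iid}.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:rate}}
The condition $K\le\mu\le T$ ensures that $p\le1$ and $\ell=p\mu\le K$.
Since $q=1$, the choice $\lambda=1/p$ gives $x_t=0$ for all $t$.
Substituting
\begin{equation}
\frac{K\lambda}{T}=e\left(\frac{\mu}{T}\right)^{\frac K{K+1}}
\qquad\text{and}\qquad
e^{-Kh(\ell/K)}\le\left(\frac{e\ell}{K}\right)^K=\left(\frac{\mu}{T}\right)^{\frac K{K+1}}
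\end{equation}
into \eqref{eq:main} yields \eqref{eq:rate}.\hfill$\square$

\end{document}
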